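\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\sA{\mathcal{A}}
\def\sZ{\mathcal{Z}}
\def\sN{\mathcal{N}}
\def\GG{\mathbb{G}}
\def\eps{\varepsilon}
\def\heps{\hat{\varepsilon}}
\def\hnu{\hat{\nu}}
\def\rt{\rightarrow}
\newcommand{\stmt}[2]{\par\vspace{2ex}\noindent{\bf #1} {\it #2}\par\vspace{1ex}}
\newcommand{\prf}[1]{\par\noindent{\bf #1}.\ }
\newcommand{\done}{$\Box$\par\vspace{2ex}}

\title{Generalized Resubstitution without a\\Uniform Convergence Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghane and Braga-Neto showed that a generalized resubstitution error estimator is consistent for two-class rules of finite VC dimension, provided that its empirical measure approaches the standard one uniformly over the misclassification events. We derive this uniformity instead of assuming it, with finite-sample bounds for any number of classes. Suppose that, on each fixed event and under each distribution, the two measures differ by at most $\delta$ in root mean square. Then, for every rule of VC dimension $V\geq 2$, the mean absolute difference between the two error estimators is at most $C\delta n^{(V-1)/(2V-1)}$. The exponent is exact for every $V$. In particular, every generalized empirical measure that is root-$n$ accurate on fixed events gives a consistent error estimator for all rules of finite VC dimension, uniformly in the distribution. For smoothed measures, which are accurate only under some distributions, we bound the root mean-square error by $b+Cs\sqrt{V\log(e/s)}$, where $b$ and $s$ are the bias and the sensitivity to single training points of the estimates for untrained classifiers. This second bound contains the theorem of Ghane and Braga-Neto, and its logarithm is necessary. We apply it to bolstered, posterior-probability, and Bayesian error estimators.
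\end{abstract}

\section{Introduction}

When labeled data are scarce and training is expensive, one would like to assess a classifier with the same sample that produced it. The training error is the obvious candidate, but it tends to be optimistic. Several corrections keep its low cost, among them the bolstered \cite{BD}, posterior-probability \cite{LP}, and Bayesian \cite{DD} error estimators. For each of them, the difficulty in the analysis is that the classifier and the correction depend on the same data.

Ghane and Braga-Neto \cite{GB} placed these estimators in one framework. Let $\nu$ be the feature-label distribution, let $\psi_n$ be a classifier trained on $n$ points, and let $A_n=\{(x,y):\psi_n(x)\neq y\}$. The true error, the plain resubstitution estimator, and a {\em generalized resubstitution estimator} are
\[
 \eps_n=\nu(A_n)\,,\qquad \heps^{\,r}_n=\nu_n(A_n)\,,\qquad \heps_n=\hnu_n(A_n)\,,
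\]
where $\nu_n$ is the standard empirical measure and the {\em generalized empirical measure} $\hnu_n$ is any probability measure computed from the sample. Their main theorem concerns two classes. It states that $\heps_n-\eps_n\rt0$ a.s.\ and in mean if $A_n$ ranges over a family $\sA$ of finite VC dimension and
\begin{equation}
 \sup_{A\in\sA}|\hnu_n(A)-\nu_n(A)|\,\rt\,0\quad\textrm{a.s.}
\label{eq-hyp}
\end{equation}
Condition \eqref{eq-hyp} is itself a uniform law of large numbers, so most of the work is left to the user. The sufficient condition offered in \cite{GB}, that each smoothing kernel approach its point mass uniformly over $\sA$, is restrictive. It fails for Gaussian kernels and linear classifiers, because a hyperplane through a training point cuts its kernel in half.

Marcondes and Braga-Neto \cite{MB} extended the theorem to general losses and gave further sufficient conditions, based for example on uniform convergence of the smoothed loss, on its VC dimension, or on differentiability. Uniform laws for convolution smoothing go back to \cite{Yu}, and bounds for nearest-neighbor smoothing with Lipschitz losses appear in \cite{AKPS}. The strongest qualitative result for arbitrary $\hnu_n$ that we know comes from the bracketing theorems of Adams and Nobel \cite{AN} and van Handel \cite[Cor.~1.4]{vH}: almost sure convergence on every fixed event implies uniform convergence over a fixed separable VC class. That route gives no rate and no uniformity in $\nu$, since bracketing numbers admit no distribution-free bound even in VC dimension two \cite[Prop.~1.7]{vH}.

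In this paper we replace \eqref{eq-hyp} by conditions on the behavior of $\hnu_n$ on {\em fixed} events, that is, on classifiers that have not been trained. Theorems~1 and~2 determine the price of moving the supremum in \eqref{eq-hyp} outside a mean square, in the distribution-free setting. The price is a factor $n^{(V-1)/(2V-1)}$ in VC dimension $V$. No structure, continuity, or stability of $\hnu_n$ is assumed. Since the factor is $o(\sqrt n)$, root-$n$ accuracy on fixed events suffices for every rule of finite VC dimension, whereas no slower polynomial rate does. The main step shows that an accurate measure can put little mass away from the sample and the large atoms of $\nu$.

For the same reason, measures smoothed by a density cannot be accurate uniformly over all distributions. Theorem~3 treats them one distribution at a time, through the changes in the estimates $\hnu_n(A)$, $A\in\sA$, when a training point is replaced. Maurer and Pontil \cite{MP} bounded a different family of nonlinear statistics by means of first- and second-order differences. Closer to our setting, Pisier's type~2 characterization of VC classes \cite{P84} can be combined with the inequality of Ivanisvili, van Handel and Volberg \cite{IVV} to handle measures whose changes are small in total variation. Theorem~3 needs no control in total variation. Its proof adds a smoothing step and a truncation to the interpolation of \cite{IVV}.

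\section{Definitions and Properties}

Let $\sZ=R^d\times\{0,\ldots,c-1\}$, where $c\geq2$. An event is a Borel subset of $\sZ$. The training points $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, are i.i.d.\ with distribution $\nu$, where $n\geq2$, and $S_n$ is the set of these points. The family $\sA$ contains every misclassification event that the rule can produce from $n$ points, and its VC dimension is at most $V\geq1$. Both $\sA$ and $V$ may depend on $n$. For a signed measure $w$, we write $w(f)=\int f\,dw$ and $\|w\|_\sA=\sup_{A\in\sA}|w(A)|$. Thus $|\heps_n-\eps_n|\leq\|\hnu_n-\nu\|_\sA$. We also write $\mathrm{RMS}(\heps_n)=E[(\heps_n-\eps_n)^2]^{1/2}$.

We make the usual measurability assumption: $\sA$ has a countable subfamily such that each indicator from $\sA$ is the pointwise limit of a sequence of indicators from the subfamily. By dominated and monotone convergence, it is then enough to prove our upper bounds for finite $\sA$. The letter $C$ denotes absolute constants, which may change from line to line. The standard results (A1)--(A6) used in the proofs are stated in the Appendix.

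\subsection{Accuracy on Fixed Events}

The distance between the generalized and standard empirical measures on one event at a time is
\begin{equation}
 \delta_n\,=\,\sup_\nu\,\sup_B\,E\big[(\hnu_n(B)-\nu_n(B))^2\big]^{1/2},
\label{eq-delta}
\end{equation}
where $\nu$ ranges over all distributions and $B$ over all events. This quantity does not involve the classification rule.

\stmt{Theorem 1}{For every generalized empirical measure, every distribution, and every $V\geq2$,
\[
 E\|\hnu_n-\nu_n\|_\sA\,\leq\,C\,\delta_n\,n^{\frac{V-1}{2V-1}}\,.
\]
Consequently, $E|\heps_n-\eps_n|\leq C\big(\delta_n\,n^{(V-1)/(2V-1)}+\sqrt{V/n}\,\big)$.}

Put $w=\hnu_n-\nu_n$. This signed measure has total mass zero and is nonnegative outside $S_n$. If $f$ takes values in an interval of length 2, then $w(f)$ is the integral of $w(\{f>u\})$ over that interval. By Minkowski's inequality, under every distribution,
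\begin{equation}
 E[w(f)^2]\,\leq\,4\delta_n^2\,.
\label{eq-f}
\end{equation}
Apply this to $f=\sum_j\pm I_{B_j}$, for finitely many disjoint events $B_j$, and average over the signs. This gives the first of the inequalities
\begin{equation}
 E\sum_j w(B_j)^2\,\leq\,4\delta_n^2\,,\qquad E\sum_{z\in\sZ}w(\{z\})^2\,\leq\,4\delta_n^2\,.
\label{eq-l2}
\end{equation}
The second follows by Fatou's Lemma, along refining partitions that separate points.

The next lemma controls the mass placed outside the sample. It perturbs $\nu$ by random signs, a device familiar from lower bounds for distribution estimation and testing \cite{DG,Pa}.

\stmt{Lemma 1}{Let $1\leq M\leq n^2$, $H=\{z:\nu(\{z\})\geq1/M\}$, and $W=\hnu_n(\sZ\setminus(H\cup S_n))$. Then $E[W]\leq26\,\delta_n\,n/\sqrt M$.}

\prf{Proof}
Take a refining sequence of finite Borel partitions of $\sZ\setminus H$ that separates points. From some stage on, all cells have probability below $1/M$, since otherwise a nested sequence of cells would shrink to a point of mass at least $1/M$. The union of the cells without training points increases to $\sZ\setminus(H\cup S_n)$. By monotone convergence, we may therefore fix a partition $\{B_j\}$, with $p_j=\nu(B_j)\leq1/M$ and counts $N_j=n\nu_n(B_j)$, and bound the mean of
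\[
 W'=\sum_{j:N_j=0}w(B_j)\,\geq\,0\,.
\]

Let $\eta=\sqrt M/n\leq1$, so that $n^2\eta^2\sum_jp_j^2\leq1$. For signs $\sigma_j=\pm1$, define
\[
 h=1+\eta\sum_j\sigma_jI_{B_j}\,,\qquad f=\sum_j(\eta-\sigma_j)I_{B_j}\,.
\]
The function $f$ takes values in $[\eta-1,\eta+1]$. Inequality \eqref{eq-f}, under the distribution $h\,d\nu/\nu(h)$, gives
\begin{equation}
 E\Big[w(f)\prod_{i=1}^nh(Z_i)\Big]\,\leq\,2\delta_n\,\nu(h)^n,
\label{eq-tilt}
\end{equation}
where the expectation is under $\nu$. If $\nu(h)=0$, both sides vanish. We average \eqref{eq-tilt} over independent uniform signs. On the right, $E_\sigma[\nu(h)^n]\leq E_\sigma\exp(n\eta\sum_jp_j\sigma_j)\leq e^{1/2}$. To compute the left side, put
\[
 L=E_\sigma\prod_ih(Z_i)=\prod_j\frac{(1+\eta)^{N_j}+(1-\eta)^{N_j}}{2}\geq1\,,\qquad
 \phi(N)=\frac{(1+\eta)^N-(1-\eta)^N}{(1+\eta)^N+(1-\eta)^N}\,.
\]
We obtain
\[
 E\Big[L\sum_jw(B_j)(\eta-\phi(N_j))\Big]\,\leq\,2e^{1/2}\delta_n\,.
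\]
Now $\phi(0)=0$, and $\eta\leq\phi(N)\leq N\eta$ for $N\geq1$. Thus the empty cells contribute $\eta W'$ to the sum, and an occupied cell contributes at most $\eta(N_j-1)|w(B_j)|$ in absolute value. With $D=\sum_jN_j(N_j-1)$, the Cauchy-Schwarz inequality and \eqref{eq-l2} yield
\begin{equation}
 \eta E[W']\,\leq\,\eta E[LW']\,\leq\,2e^{1/2}\delta_n+2\eta\,\delta_n\,E[L^2D]^{1/2}.
\label{eq-W}
\end{equation}

Let $h'$ be an independent copy of $h$, and let $g=hh'$, with value $g_j\leq4$ on $B_j$. Then $L^2=E_{\sigma,\sigma'}\prod_ig(Z_i)$. Since $D$ counts ordered pairs of training points in a common cell,
\[
 E[L^2D]=n(n-1)\,E_{\sigma,\sigma'}\Big[\nu(g)^{n-2}\sum_jp_j^2g_j^2\Big]
 \leq\frac{16}{\eta^2}\,E_{\sigma,\sigma'}\exp\Big((n-2)\sum_jp_j(g_j-1)\Big)\leq\frac{16e^2}{\eta^2}\,.
\]
The last step is Hoeffding's lemma: the variables $g_j-1$ are independent and centered, with range of length $4\eta$. By \eqref{eq-W}, $\eta E[W']\leq(2e^{1/2}+8e)\delta_n\leq26\,\delta_n$. \done

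The rest of the argument is a chaining of the kind used in discrepancy theory \cite{Ma}, in a metric supplied by Grothendieck's theorem.

\vspace{1ex}
\prf{Proof of Theorem 1}
Let $\sA$ be finite. Put $M=n^{2V/(2V-1)}\in[n,n^2]$, and define $H$ and $W$ as in Lemma~1. Note that $|H|\leq M$. By \eqref{eq-f} and (A2), there is a probability measure $\lambda_0$ on the finite algebra generated by $\sA$ such that
\begin{equation}
 E[(w(A)-w(A'))^2]\,\leq\,2\pi\delta_n^2\,\lambda_0(A\triangle A')\,,\qquad A,A'\in\sA\,.
\label{eq-incr}
\end{equation}
Let $\lambda$ be the average of $\lambda_0$, $\nu$, and the uniform distribution on $H$ (use $\nu$ twice if $H$ is empty). We give $\sA$ the pseudometric $\lambda(A\triangle A')$.

Let $\beta=30M^{-1/V}$, and let $k^*\geq0$ be the first integer with $2^{k^*}\beta\geq1$. By (A1), for $0\leq k\leq k^*$ there is a $2^k\beta$-net $\sN_k\subseteq\sA$ with at most $M2^{-kV}$ members, and $\sN_{k^*}$ can be taken to have one member. Link each member of $\sN_k$ to a nearest member of $\sN_{k+1}$. At each level, bound the largest increment of $w$ by the square root of the sum of the squared increments. By \eqref{eq-incr}, and since $V\geq2$,
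\begin{equation}
 E\max_{A\in\sN_0}|w(A)|\,\leq\,\delta_n+\sum_{k<k^*}\big(M2^{-kV}\cdot6\pi\delta_n^2\,2^{k+1}\beta\big)^{1/2}\,\leq\,C\delta_n\sqrt{M\beta}\,.
\label{eq-net}
\end{equation}

For $A\in\sA$, let $A^0$ be a nearest member of $\sN_0$. Let $\Gamma$ be the largest number of points of $H\cup S_n$ in any of the sets $A\triangle A^0$. Outside $H\cup S_n$, the measure $w$ is nonnegative and has mass $W$. Hence
\[
 |w(A)-w(A^0)|\,\leq\,W+\Big(\Gamma\sum_zw(\{z\})^2\Big)^{1/2}.
\]
By Lemma~1 and \eqref{eq-l2},
\begin{equation}
 E\|w\|_\sA\,\leq\,E\max_{A\in\sN_0}|w(A)|+26\,\delta_n\frac{n}{\sqrt M}+2\delta_nE[\Gamma]^{1/2}.
\label{eq-split}
\end{equation}
Each set $A\triangle A^0$ contains at most $3M\beta$ points of $H$ and has $\nu$-measure at most $3\beta$. Applying (A3) to the family of symmetric differences gives
\begin{equation}
 E[\Gamma]\,\leq\,3M\beta+6n\beta+\min\{n,\,CV\log 2n\}\,.
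\label{eq-Gamma}
\end{equation}
The minimum is at most $Cn^{1-1/V}$. Indeed, if $V\geq\log_2n$ then $n\leq2n^{1-1/V}$, and otherwise $V\log2n\leq C\sqrt n$. Since $n\leq M$, it follows that $E[\Gamma]\leq CM\beta$. Finally,
\[
 \sqrt{M\beta/30}\,=\,n/\sqrt M\,=\,n^{(V-1)/(2V-1)},
\]
so \eqref{eq-net} and \eqref{eq-split} prove the first assertion. The second follows from (A3). \done

\stmt{Corollary 1}{Suppose that $E[(\hnu_n(B)-\nu(B))^2]\leq K^2/n$ for all distributions $\nu$ and events $B$. Then, for $V\geq2$,
\[
 \sup_\nu E|\heps_n-\eps_n|\,\leq\,C(K+1)\,n^{-1/(4V-2)}.
\]
For fixed $K$, the estimator is thus consistent in mean and asymptotically unbiased, uniformly in the distribution, whenever $V=o(\log n)$.}

\prf{Proof}
The variance of $\nu_n(B)$ is at most $1/(4n)$, so $\delta_n\leq(K+1)/\sqrt n$. Apply Theorem~1, and note that $\min\{1,\sqrt{V/n}\}\leq Cn^{-1/V}$. \done

The exponent in Theorem~1 cannot be lowered. To show this, we move mass onto a hyperplane of a finite geometry, a standard source of examples in VC theory \cite{AHW,vH}. The resulting bias on fixed events is canceled by counting repeated sample points, as in collision tests of uniformity \cite{GR}.

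\stmt{Theorem 2}{For each $V\geq2$ there is $\kappa_V>0$ with the following property. For all large $n$ and all $\delta>0$, there are a nonrandomized generalized empirical measure with $\delta_n\leq\delta$, a two-class rule of VC dimension at most $V$, and a distribution, such that
\[
 E|\heps_n-\heps^{\,r}_n|\,\geq\,\kappa_V\min\big\{1,\ \delta\,n^{\frac{V-1}{2V-1}}\big\}\,.
\]}

\prf{Proof}
Let $q$ be a power of 2 with $M=q^V\geq n$, and put $\gamma=\sqrt M/n$. We assume that $K\gamma\leq1/8$, where $K\geq1$ is an absolute constant fixed below. Identify $\GG=\mathbb{F}_q^V$ with a set of $M$ points of $\sZ$, all with label 0. For $g=(a,b)\in\mathbb{F}_q^{V-1}\times\mathbb{F}_q=\GG$, let
\[
 \ell_g=\{(u,\,a\cdot u+b):u\in\mathbb{F}_q^{V-1}\}\,.
\]
Among $V+1$ points of such a hyperplane, one is an affine combination of the others. Hence the hyperplanes have VC dimension at most $V$. Let $U$ and $U_g$ be the uniform distributions on $\GG$ and $\ell_g$. For uniform $g$, the values $a\cdot u+b$ are uniform and pairwise independent, so for every event $B$,
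\begin{equation}
 \frac1M\sum_{g\in\GG}(U_g(B)-U(B))^2\,\leq\,q^{1-V}.
\label{eq-plane}
\end{equation}

{\em The measure.} From the first $n-2$ training points, form five disjoint blocks of size $m=\lfloor(n-2)/5\rfloor\geq n/6$, numbered $0,\ldots,4$. If $z\in\GG$ occurs $N_{jz}$ times in block $j$, set
\[
 R_j(\{z\})=\frac{MN_{jz}(N_{jz}-1)}{m(m-1)}-\frac{2N_{jz}}{m}+\frac1M\,.
\]
This defines a signed measure $R_j$ on $\GG$, with total mass $T_j=R_j(\GG)$. Let $\Omega$ be the event that $Z_{n-1},Z_n\in\GG$ and $|T_j|\leq K\gamma$ for all five blocks. Put $g=Z_{n-1}+Z_n$ if both points are in $\GG$, and $g=0$ otherwise. For $0<t\leq1/12$, define
\begin{equation}
 \hnu_n\,=\,\nu_n+t\,I_\Omega\,\big[R_0-T_0U_g+U_g-U\big]\,.
\label{eq-bad}
\end{equation}
The bracket has total mass zero. Also $R_0-U\geq-12\nu_n$, and $T_0\leq1$ on $\Omega$. Thus $\hnu_n$ is a probability measure.

{\em Accuracy on fixed events.} Let $\nu$ be arbitrary. For $z\in\GG$, put $p_z=\nu(\{z\})$ and $e_z=Mp_z-1$. Let $\chi=M^{-1}\sum_ze_z^2$ and $\bar\chi=\max\{\chi,\gamma\}$. Since $\sum_ze_z\leq0$ and $|e_z|\leq\sqrt{M\chi}$,
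\[
 M\sum_zp_z^2\leq1+\chi\,,\qquad\sum_zp_ze_z^2\leq\chi+\sqrt M\,\chi^{3/2}.
\]
It suffices to consider $B\subseteq\GG$. Then $R_j(B)$ is a U-statistic with kernel $MI(z=z'\in B)-I_B(z)-I_B(z')+U(B)$. Its mean is $M^{-1}\sum_{z\in B}e_z^2\in[0,\chi]$; in particular $E[T_j]=\chi$. The Hoeffding decomposition, together with $1/n\leq\gamma^2\leq1$, gives
\begin{equation}
\begin{aligned}
 \mathrm{Var}\,R_j(B)&\leq\frac4m\sum_zp_ze_z^2+\frac{2M^2}{m(m-1)}\sum_zp_z^2\\
 &\leq C\big(\gamma^2+\gamma^2\chi+\gamma\chi^{3/2}\big)\,\leq\,C_1\gamma^{1/2}\bar\chi^{3/2},
\end{aligned}
\label{eq-varR}
\end{equation}
for an absolute constant $C_1\geq1$. We fix $K=\sqrt{12C_1}$.

Let $\Omega'\supseteq\Omega$ be the event that $|T_j|\leq K\gamma$ for $j=1,\ldots,4$. Then $P(\Omega')\leq C(\gamma/\bar\chi)^2$. This is trivial if $\chi<2K\gamma$. Otherwise, by \eqref{eq-varR} and Chebyshev's inequality, each of the four independent conditions has probability at most $4C_1(\gamma/\chi)^{1/2}$.

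The bracket in \eqref{eq-bad} is independent of $\Omega'$. Both $R_0(B)$ and $T_0$ have second moment at most $C\bar\chi^2$. The probability that $Z_{n-1}$ and $Z_n$ lie in $\GG$ and have a given sum is at most $\sum_zp_z^2\leq(1+\chi)/M$. Using \eqref{eq-plane}, we conclude that
\[
 E[(\hnu_n(B)-\nu_n(B))^2]\,\leq\,Ct^2(\gamma/\bar\chi)^2\big[\bar\chi^2+(1+\bar\chi)q^{1-V}\big]\,.
\]
Since $\gamma\leq\bar\chi$ and $\gamma\leq1$, and $\nu$ and $B$ were arbitrary,
\begin{equation}
 \delta_n^2\,\leq\,Ct^2\big(\gamma^2+q^{1-V}\big)\,.
\label{eq-deltabad}
\end{equation}

{\em The trained classifier.} Take $\nu=U$, and let the rule predict 1 exactly at the feature vectors of $\ell_g$. Then $A_n\cap\GG=\ell_g$. Here $\chi=0$, and $g$ is independent of the blocks. By \eqref{eq-varR}, the six variables $T_0,\ldots,T_4,R_0(\ell_g)$ are all at most $K\gamma$ in absolute value with probability at least $1/2$. In that case,
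\[
 \heps_n-\heps^{\,r}_n\,=\,t\,[R_0(\ell_g)-T_0+1-1/q]\,\geq\,t/4\,.
\]
Hence $E|\heps_n-\heps^{\,r}_n|\geq t/8$.

It remains to choose the parameters. Let $\alpha=(V-1)/(2V-1)$, and take $q$ between $n^{2/(2V-1)}$ and twice this number. Then $M\geq n$, $\gamma\leq2^{V/2}n^{-\alpha}$, and $q^{1-V}\leq n^{-2\alpha}$. In particular $K\gamma\leq1/8$ for large $n$. By \eqref{eq-deltabad}, $\delta_n\leq\delta$ when $t$ is a small enough multiple, depending only on $V$, of $\min\{1,\delta n^\alpha\}$. \done

Since $E|\heps^{\,r}_n-\eps_n|\leq C\sqrt{V/n}$, Corollary~1 is sharp in three respects. First, the choice $\delta=n^{-1/2}$ attains the rate $n^{-1/(4V-2)}$. Second, accuracy $n^{-a}$ on fixed events, with $a<1/2$, does not give consistency uniformly in $\nu$ once $(V-1)/(2V-1)\geq a$. Third, the condition $V=o(\log n)$ cannot be relaxed. To see this, fix any $q$ in the construction and take $V=\lceil\log_qn\rceil$ and $t=1/12$. Then $\delta_n=O(n^{-1/2})$ by \eqref{eq-deltabad}, while the estimation error stays bounded away from zero.

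\subsection{Sensitivity to Single Training Points}

The supremum over $\nu$ in \eqref{eq-delta} excludes bolstering: by Lemma~1, a measure without atoms has $\delta_n\geq1/26$. We now give a bound that refers only to the actual distribution and to the events in $\sA$. Let $\hnu_n^{(i)}$ be the generalized empirical measure computed after $Z_i$ is replaced by $Z_i'$, where $(Z_1',\ldots,Z_n')$ is an independent copy of the sample. Define
\[
 b_n=\|E\hnu_n-\nu\|_\sA\,,\qquad J_n=\sup_{A\in\sA}\sum_{i=1}^n\big(\hnu_n(A)-\hnu_n^{(i)}(A)\big)^2.
\]
Thus $b_n$ is the largest bias for an untrained classifier. In $J_n$ the event is held fixed while the points are replaced, so no stability of the classification rule is involved.

\stmt{Theorem 3}{If $0<s\leq1$ and $E[J_n]\leq s^2$, then
\[
 \mathrm{RMS}(\heps_n)\,\leq\,E\big[\|\hnu_n-\nu\|_\sA^2\big]^{1/2}\,\leq\,b_n+Cs\sqrt{V\log(e/s)}\,.
\]
If $J_n\leq s^2$ a.s., then $\|\hnu_n-\nu\|_\sA$ exceeds the right side by more than $u>0$ with probability at most $e^{-u^2/(4s^2)}$. For both statements, the training points need only be independent.}

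\prf{Proof}
Let $\sA$ be finite, and let $G=\|\hnu_n-E\hnu_n\|_\sA$. Let $G^{(i)}$ be its value after $Z_i$ is replaced. Considering an event at which $G$ is attained, we see that $\sum_i(G-G^{(i)})_+^2\leq J_n$. By (A5), it is enough to prove that $E[G]\leq Cs\sqrt{V\log(e/s)}$.

{\em Reduction to the cube.} For $\omega\in\{-1,1\}^n$, let $F(\omega)$ be the measure computed from the sample whose $i$th point is $Z_i$ if $\omega_i=1$ and $Z_i'$ otherwise. Extend $F$ to $[-1,1]^n$ so that it is affine in each coordinate. Its values remain probability measures. Write $F_A(\omega)=F(\omega)(A)$. For a uniform random vertex $\omega$, the measures $F(\omega)$ and $F(-\omega)$ are independent copies of $\hnu_n$. Hence
\begin{equation}
 E[G]\,\leq\,2E\|F(\omega)-F(0)\|_\sA\,\leq\,2\int_0^1E\max_A\Big|\sum_i\omega_i\,\partial_iF_A(\rho^2\omega)\Big|\,2\rho\,d\rho\,.
\label{eq-interp}
\end{equation}

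{\em Smoothed gradients.} Fix $0<\rho<1$ and put $t=1-\rho^2$. Let $\xi$ be a vector of independent signs with mean $\rho$, and so with variance $t$, independent of everything else. Products of vectors are taken coordinatewise. For a vertex $\omega$, define $v_A(\omega)\in R^n$ and $r(\omega)$ by
\[
 v_{A,i}(\omega)=\omega_i\,\partial_iF_A(\rho\omega)\,,\qquad r(\omega)=\max_A\|v_A(\omega)\|\,.
\]
We have $\nabla F_A(\rho\omega)=E_\xi\nabla F_A(\omega\xi)$, and at each vertex $4\max_A\|\nabla F_A\|^2$ is distributed as $J_n$. Jensen's inequality gives $E[r^2]\leq s^2$.

Next, $E_\xi[(\xi_i-\rho)F_A(\omega\xi)]=t\,v_{A,i}(\omega)$, and the variables $(\xi_i-\rho)/\sqrt t$ are orthonormal. By Bessel's inequality, and because $F(\omega\xi)$ is a probability measure,
\[
 t\,\|v_A(\omega)-v_{A'}(\omega)\|^2\,\leq\,E_\xi\big[(F_A(\omega\xi)-F_{A'}(\omega\xi))^2\big]\,\leq\,F(\rho\omega)(A\triangle A')\,.
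\]
By (A1), the set $T=\{v_A(\omega):A\in\sA\}$ has packing numbers
\begin{equation}
 N(T,\beta)\,\leq\,\big(30/(t\beta^2)\big)^V,\qquad0<\beta\leq1\,.
\label{eq-pack}
\end{equation}

{\em Truncation.} Put $\Lambda=V\log(60/(st)^2)$ and $\theta=s\sqrt{t/\Lambda}$. Let $\tau(x)=\max\{-\theta,\min\{x,\theta\}\}$. This function is odd and 1-Lipschitz, and $|x-\tau(x)|\leq x^2/\theta$. Define $\Xi(v)=\sum_i(\xi_i-\rho)\tau(v_i)$. Since $\partial_iF_A$ is affine in each coordinate,
\[
 \omega_i\,\partial_iF_A(\rho^2\omega)\,=\,E_\xi[\xi_i\,v_{A,i}(\omega\xi)]\,.
\]
The variable $\xi_iv_{A,i}(\omega\xi)=\omega_i\partial_iF_A(\rho\omega\xi)$ does not depend on $\xi_i$. As $\tau$ is odd, neither does $\xi_i\tau(v_{A,i}(\omega\xi))$. Multiplying the latter by $(1-\rho\xi_i)/t$, which has mean one, therefore preserves its mean. Since $\xi_i(1-\rho\xi_i)=\xi_i-\rho$, we get
\begin{equation}
 \Big|\sum_i\omega_i\,\partial_iF_A(\rho^2\omega)\Big|\,\leq\,E_\xi\Big[\frac{|\Xi(v_A(\omega\xi))|}{t}+\frac{r(\omega\xi)^2}{\theta}\Big]\,.
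\label{eq-trunc}
\end{equation}

When $\omega$ is uniform, $\omega\xi$ is uniform and independent of $\xi$. Condition on $\omega\xi$ and on the two samples, so that the set $T$ and the radius $r$ at the vertex $\omega\xi$ are fixed. By \eqref{eq-pack}, $T$ has an $s\sqrt t$-net $T_0\subseteq T$ with $\log(2|T_0|)\leq\Lambda$. Each $\Xi(v)$, $v\in T$, has variance at most $tr^2$ and summands bounded by $2\theta$. By Hoeffding's lemma, $\Xi$ has sub-Gaussian increments for the Euclidean norm. Apply the first part of (A4) on $T_0$ and the second part to the remainder:
\[
 E_\xi\max_{v\in T}|\Xi(v)|\,\leq\,r\sqrt{2t\Lambda}+\theta\Lambda+C\int_0^{s\sqrt t}\!\sqrt{V\log\frac{30}{t\beta^2}}\,d\beta\,\leq\,C(r+s)\sqrt{t\Lambda}\,.
\]
With \eqref{eq-trunc} and $E[r^2]\leq s^2$, this bounds the expectation under the integral in \eqref{eq-interp} by $Cs\sqrt{\Lambda/t}$. Therefore
\[
 E[G]\,\leq\,Cs\sqrt V\int_0^1\sqrt{\frac{\log(60/(st)^2)}{t}}\,dt\,\leq\,Cs\sqrt{V\log(e/s)}\,,
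\]
as required. \done

\stmt{Corollary 2}{Suppose that $b_n\rt0$ and $E[J_n]\leq s_n^2$, where $0<s_n\leq1$ and $Vs_n^2\log(e/s_n)\rt0$. Then $\mathrm{RMS}(\heps_n)\rt0$. If also $J_n\leq s_n^2$ a.s.\ and $s_n^2\log n\rt0$, then $\heps_n-\eps_n\rt0$ a.s.\ and in mean. In that case, the same holds for the estimator built on any generalized empirical measure $\hnu_n'$ with $\|\hnu_n'-\hnu_n\|_\sA\rt0$ a.s.}

\prf{Proof}
The first claim is immediate. For the others, take $u=3s_n\sqrt{\log n}$ in Theorem~3. Then use the Borel-Cantelli Lemma, the triangle inequality, and dominated convergence. \done

The standard empirical measure has $b_n=0$ and $J_n\leq1/n$. Hence the main theorem of \cite{GB} is the case $\hnu_n=\nu_n$, $c=2$, and $V$ fixed. For fixed $V$, the conditions $b_n\rt0$ and $E[J_n]\rt0$ already give $\mathrm{RMS}(\heps_n)\rt0$. The next example shows that Theorem~3, logarithm included, is sharp up to a constant when $n^{-1/2}\leq s\leq1/(8V)$.

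\stmt{Proposition 1}{Let $s\geq n^{-1/2}$ and $k=\lfloor\log_8(1/(Vs^2))\rfloor\geq1$. There are a distribution, a rule of VC dimension at most $V$, and a generalized empirical measure with $b_n=0$ and $J_n\leq s^2$, such that $E[\eps_n-\heps_n]\geq0.3\,s\sqrt{Vk}$.}

\prf{Proof}
Note that $Vk4^k\leq s^{-2}\leq n$, so $a=s2^k\sqrt{Vk}/2\leq1/2$. Let $X$ be uniform on $[0,1]$, and let $Y$ be an independent fair bit. Divide $[0,1]$ into $V$ equal blocks, and each block into $2^k$ equal cells. Assign disjoint sets of $k$ training indices to the cells, and let $\zeta$ denote the average of $2Y_i-1$ over the indices of a cell. Under $\hnu_n$, let $X$ be uniform, and let label 1 have probability $1/2+a\zeta$ on the left half of each cell and $1/2-a\zeta$ on the right half. Then $E\hnu_n=\nu$.

Consider the classifiers that predict 1 on an initial segment of each block. They have VC dimension $V$ and true error $1/2$. The estimated error is $1/2$ minus a sum of $V$ terms $\kappa a\zeta/(V2^k)$. Here $\zeta$ belongs to the cell containing the threshold of the block, and $\kappa\in[0,1]$ depends only on the position of the threshold, being 1 at the midpoint of the cell and 0 at its ends. Thus $J_n\leq Vk\,(2a/(V2^kk))^2=s^2$.

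In each block, let the rule put the threshold at the midpoint of a cell with $\zeta=1$ if there is one, and at an endpoint otherwise. Such a cell exists with probability at least $1-1/e$. Hence $E[\eps_n-\heps_n]\geq(1-1/e)\,a2^{-k}\geq0.3\,s\sqrt{Vk}$. \done

\section{Generalized Resubstitution Estimators}

We now check the conditions of Theorem~3 for specific estimators. No regularity of the decision boundaries is needed.

\subsection{Bolstered and Posterior-Probability Resubstitution}

We let the size and shape of each bolstering kernel depend on the nearby data. Fix $m\geq1$, and let $U_i\in(R^d)^m$ list, in order, the vectors from $X_i$ to its $m$ nearest neighbors among the other feature vectors. Let $Q(u,\cdot)$ be any Markov kernel from $(R^d)^m$ to $R^d$ that converges weakly to the point mass at the origin as $u\rt0$. The bolstering measure $\mu_{n,i}$ is $Q(U_i,\cdot)$ translated by $X_i$. Examples are a Gaussian kernel with the local covariance matrix, which may be singular, and the uniform distribution on the segment to a neighbor.

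Let $\eta_{n,i}$ be the empirical distribution of the labels of the $k$ training points nearest to $X_i$, including $X_i$ itself. Define
\begin{equation}
 \hnu_n\,=\,\frac1n\sum_{i=1}^n\mu_{n,i}\otimes\eta_{n,i}\,.
\label{eq-local}
\end{equation}
The case $k=1$ is bolstered resubstitution with local kernels, in place of the class-wide bandwidth of \cite{BD,GB}. If $Q$ is always the point mass at the origin, we obtain the nearest-neighbor posterior-probability estimator, for which \cite{GB} assumes $k\rt1$. The general case smooths in both directions by a product measure, as in \cite{MB}.

\stmt{Theorem 4}{Let $d$ and $m$ be fixed, and let $X$ have a density. If $k=o(n)$ and $V\log n=o(n)$, then the estimator defined by \eqref{eq-local} satisfies $\heps_n-\eps_n\rt0$ a.s.\ and in mean.}

\prf{Proof}
Distance ties have probability zero. Replacing $Z_i$ changes the $i$th term of \eqref{eq-local}. By (A6), it changes at most $2m\gamma_d$ other bolstering measures. It also changes at most $2k\gamma_d$ other label distributions, each by at most $1/k$ on any set. Hence $J_n\leq(1+2m\gamma_d+2\gamma_d)^2/n$ a.s. By Corollary~2, it remains to show that $E\hnu_n\rt\nu$ in total variation.

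The measure $E\hnu_n$ is the law of $(X_1+\zeta,\tilde Y)$, where $\zeta\sim Q(U_1,\cdot)$ and $\tilde Y\sim\eta_{n,1}$ are independent given the sample. Condition on $\zeta$ and all feature vectors, and apply the second part of (A6) to the functions $P(Y=y\mid X=\cdot\,)$. This shows that replacing $\tilde Y$ by $Y_1$ changes the law by $o(1)$ in total variation.

Write $\nu(dx,\{y\})=f_y(x)\,dx$ and $f=\sum_yf_y$. On the set $\|u_1\|<\cdots<\|u_m\|$, the triple $(X_1,Y_1,n^{1/d}U_1)$ has density
\[
 g_n(x,y,u)=f_y(x)\prod_{l=1}^m\Big[\frac{n-l}{n}f(x+n^{-1/d}u_l)\Big]\Big(1-\int_{\|z-x\|\leq n^{-1/d}\|u_m\|}f(z)\,dz\Big)^{n-1-m}.
\]
For fixed $y$ and $u$, continuity of translation in $L^1$ and the Lebesgue Differentiation Theorem show that $g_n$ converges, locally in measure in $x$, to
\[
 g(x,y,u)=f_y(x)f(x)^m\exp\big(-v_df(x)\|u_m\|^d\big)\,,
\]
where $v_d$ is the volume of the unit ball. Polar coordinates give $\int g\,du=f_y(x)$, so $g$ is a probability density. Dominated convergence, first in $x$ and then in $u$, yields $\|g_n-g\|_1=2\|(g-g_n)_+\|_1\rt0$.

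Consequently, the total variation distance from the law of $(X_1+\zeta,Y_1)$ to $\nu$ is at most
\[
 o(1)+\sum_y\int\!\!\int\|g(\cdot-z,y,u)-g(\cdot,y,u)\|_1\,Q(n^{-1/d}u,dz)\,du\,.
\]
For almost every $u$, the integrand is continuous in $z$, vanishes at $z=0$, and is at most $2\|g(\cdot,y,u)\|_1$. The inner integral thus tends to zero, and dominated convergence finishes the proof. \done

\subsection{Bayesian Generalized Resubstitution}

Consider the Gaussian model with known covariance from \cite{DD}. The $c$ classes are equally likely, class $y$ has distribution $N(\theta_y,I_d)$, and $r=n/c$ points are sampled separately from each class. Let $\bar X_y$ be the sample mean of class $y$. With flat priors on the means, the Bayesian empirical measure gives class $y$ weight $1/c$ and distribution $N(\bar X_y,(1+1/r)I_d)$.

\stmt{Theorem 5}{In this model, if $d\leq r$, then $\mathrm{RMS}(\heps_n)\leq\sqrt d/r+C\sqrt{V\log(n)/n}$.}

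\prf{Proof}
Under $E\hnu_n$, class $y$ has distribution $N(\theta_y,(1+2/r)I_d)$. Its Kullback-Leibler divergence from $N(\theta_y,I_d)$ is at most $d/r^2$, so $b_n\leq\sqrt d/r$ by Pinsker's inequality.

For a Borel set $B\subseteq R^d$, let $\varphi(\theta)=N(\theta,(1+1/r)I_d)(B)$. Differentiating the Gaussian density shows that the gradient and the Hessian of $\varphi$ have operator norm at most 1. Replacing $X_i$ moves the mean of its class by $D_i/r$, where the vectors $D_i=X_i'-X_i$ are i.i.d.\ $N(0,2I_d)$. By Taylor's formula,
\[
 J_n\,\leq\,\frac1{c^2}\sum_y\Big(\frac2{r^2}\Big\|\sum_{i:Y_i=y}D_iD_i^T\Big\|_{\rm op}+\frac1{r^4}\sum_{i:Y_i=y}\|D_i\|^4\Big)\,.
\]
The operator norm has mean at most $C(r+d)$ \cite[Thm~4.4.5]{Ve}, and $E\|D_i\|^4\leq12d^2$. Hence $E[J_n]\leq C/n$. If this bound is at most 1, Theorem~3 applies; otherwise the claim is trivial. \done

When $c$ is fixed and $d=r$, this measure does not approach $\nu$ in total variation. Each replacement moves it by order $n^{-1/2}$ in that norm, so the squared total variation changes have a sum of order one. It is essential here that the supremum in $J_n$ stands outside the sum.

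\section{Extensions}

In this section we consider stronger tail assumptions and other loss functions.

\subsection{Exponential Tails}

If a generalized empirical measure obeys a distribution-free inequality of Hoeffding type on fixed events, then it also obeys a bound of Vapnik-Chervonenkis type.

\stmt{Theorem 6}{Suppose that $E[|\hnu_n(B)-\nu_n(B)|^p]^{1/p}\leq\delta\sqrt p$ for all distributions, all events $B$, and all $p\geq2$. Then $E\|\hnu_n-\nu_n\|_\sA\leq C\delta\sqrt{V\log n}$. The factor $\sqrt{\log n}$ is necessary already for $V=2$.}

\prf{Proof}
We have $\delta_n\leq\sqrt2\,\delta$. Repeat the derivation of \eqref{eq-split} and \eqref{eq-Gamma} with $M=n^2$ and $\beta=n^{-2}$. Then $E[\Gamma]\leq CV\log n$ and $|\sN_0|\leq(30n^2)^V$. With $p=V\log(30n^2)$, the first term in \eqref{eq-split} is at most $|\sN_0|^{1/p}\delta\sqrt p\leq e\delta\sqrt p$. This proves the bound.

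For the last claim, take the measure \eqref{eq-bad} with $V=2$ and with $q$ chosen as in Theorem~2. It satisfies $|w(B)|\leq2t$ and $E[w(B)^2]\leq Ct^2n^{-2/3}$. Hence
\[
 E[|w(B)|^p]^{1/p}\,\leq\,Ct\,n^{-2/(3p)}\,\leq\,Ct\sqrt{p/\log n}\,,
\]
while $E\|w\|_\sA\geq t/8$ under $\nu=U$. \done

\subsection{Bounded Losses}

The proof of Theorem~3 uses no property of the space that carries $\hnu_n$. For a loss function $\ell$ with values in $[0,1]$, the estimate $\hnu_n(\ell)$ is the measure of $\{(z,u):u<\ell(z)\}$ under the product of $\hnu_n$ with the uniform distribution on $[0,1]$. Theorem~3 and Corollary~2 therefore hold for bounded losses, with $V$ equal to the pseudo-dimension of the loss class, and with $b_n$ and $J_n$ defined from the estimates $\hnu_n(\ell)$.

\section{Conclusions}

The uniform convergence hypothesis in the theory of generalized resubstitution can be deduced from the behavior of the estimator on untrained classifiers. For distribution-free accuracy, the worst-case cost of training on the same data is a factor of exact order $n^{(V-1)/(2V-1)}$. For a given distribution, small bias and small sensitivity on the classifiers of the rule are enough, and this recovers the original consistency theorem as a special case. One gap remains. When $V$ is close to $s^{-2}$, Theorem~3 has the factor $\log(1/s)$ under the square root, whereas Proposition~1 has $\log(1/(Vs^2))$, and we do not know which is correct.

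\section*{Appendix: Background on Empirical Processes}

We list the published results used above.

\begin{itemize}
\item[(A1)] {\em Haussler's packing bound} \cite{Ha}. Let $\sA$ have VC dimension at most $V\geq1$, let $\lambda$ be a probability measure, and let $0<\beta\leq1$. A subfamily whose distinct members satisfy $\lambda(A\triangle A')>\beta$ has at most $e(V+1)(2e/\beta)^V\leq(30/\beta)^V$ members. The last bound is trivially true for $1<\beta\leq30$ as well. A maximal such subfamily is a $\beta$-net.

\item[(A2)] {\em The little Grothendieck theorem} \cite[Sec.~5]{P12}. Let $T$ be a linear map from the real functions on a finite set to a Hilbert space, with $\|Tf\|\leq K\max|f|$. There is a probability measure $\lambda$ on that set such that $\|Tf\|^2\leq(\pi/2)K^2\lambda(f^2)$ for all $f$.

\item[(A3)] {\em VC inequalities} \cite[Secs.~3 and~5]{BBL}. In VC dimension at most $V$,
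\[
 E\|\nu_n-\nu\|_\sA\leq C\sqrt{V/n}\,,\qquad E\sup_{A\in\sA}(\nu_n(A)-2\nu(A))_+\leq CV\log(2n)/n\,.
\]
The second bound is the integrated form of the relative deviation inequality. By Sauer's lemma, $\{A\triangle A':A,A'\in\sA\}$ has VC dimension at most $10V$.

\item[(A4)] {\em Maximal inequalities.} Suppose that each of $N$ random variables is a sum of independent centered terms bounded by $a$ in absolute value, with total variance at most $\sigma^2$. Then their largest absolute value has mean at most $\sigma\sqrt{2\log2N}+(a/3)\log2N$ \cite[Ch.~2]{BLM}. Next, let $T\subset R^n$ be finite, and suppose that $E\exp(x(\Xi(v)-\Xi(v')))\leq\exp(x^2\|v-v'\|^2/2)$ for all real $x$ and $v,v'\in T$. Then \cite[Cor.~2.2.8]{VW}
\[
 E\max_{\|v-v'\|\leq h}|\Xi(v)-\Xi(v')|\,\leq\,C\int_0^h\sqrt{\log N(T,\beta)}\,d\beta\,,
\]
where $N(T,\beta)$ is the largest size of a subset of $T$ with pairwise distances greater than $\beta$.

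\item[(A5)] {\em Efron-Stein inequalities} \cite{BLM03}. Let $G$ be a bounded function of independent variables, and let $G^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Put $J=\sum_i(G-G^{(i)})_+^2$. Then $\mathrm{Var}(G)\leq E[J]$. If $J\leq s^2$ a.s., then $P(G>E[G]+u)\leq e^{-u^2/(4s^2)}$ for $u>0$.

\item[(A6)] {\em Stone's lemmas} \cite[Chs.~5 and~11]{DGL}. In a finite subset of $R^d$ without distance ties, a point is among the $k$ nearest neighbors of at most $k\gamma_d$ others, where $\gamma_d$ depends only on $d$. Let $X_1,\ldots,X_n$ be i.i.d.\ with a density, and let $X_{(l)}$ be the $l$th nearest neighbor of $X_1$. If $h$ is bounded and measurable and $k/n\rt0$, then $k^{-1}\sum_{l\leq k}E|h(X_{(l)})-h(X_1)|\rt0$.
\end{itemize}

\end{document}
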